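# THE UNAVOIDABLE RETENTION GAP: SIX POINTS ON WHICH NO SMALL INITIALISATION LEARNS A LOW-COST INTERPOLANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network that occupies the optimal features of a regression problem can lose them during training. One might hope to avoid this *retention gap* by starting elsewhere or by adding units. We show that on some problems neither helps. For two-layer ReLU networks with squared loss and a trainable, unpenalised affine part, we construct six points in $\mathbb R^4$ with bounded inputs and labels, arranged in pairs of separation $\delta$. At every width, every gradient flow trajectory that starts in the unit ball, or starts balanced in a ball of radius of order $1/\delta$, obeys a dichotomy. Either it never improves on affine regression, or it converges to an interpolant whose weight cost $\sum_j|a_j|\|w_j\|$ is $\Omega(1/\delta)$ times the minimum. This holds on an open set of datasets, and the order $1/\delta$ is optimal for this class of initialisations. When the same inputs are labelled by one ReLU unit of large enough constant amplitude, the dichotomy holds for every sufficiently small initialisation. Weight cost equals representation norm unless units cancel exactly, and two unused input coordinates exclude cancellation for almost every initialisation. The proof uses an almost monotone quantity and requires no ordering of activation events.

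## 1 INTRODUCTION

If gradient flow misses the minimum-norm interpolant, was it started in the wrong place? Known failures concern particular starting points, random initialisations, or limits of vanishing scale (Vardi & Shamir, 2021; Chistikov et al., 2023; Boursier & Flammarion, 2025). They leave room for an initialisation adapted to the data. Such an initialisation could place units on the optimal features, release them in a chosen order, and use further units as temporary support.

Anonymous (2027) identifies one obstacle to this plan. On four points in the plane, a computer-assisted argument shows that an occupied optimal feature loses stationarity, uniformly over a small family of entrance states. That work leaves two obligations open: showing that training enters the family, and showing that the displacement persists until interpolation. Its experiments end with an excess norm of about one percent.

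We ask how large the family and the excess can be at the same time. We keep the architecture and the regime of $n=d+2$ points, and change the dataset. The family can then contain a whole ball of initialisations at every width, while the excess exceeds any prescribed factor. Our contributions are:

1. **A lower bound that is uniform over initialisations.** On an open set of six-point problems, every trajectory from a large, explicit set of initialisations has cost $\Omega(1/\delta)$ times the minimum from the moment its loss is 20% below that of the affine fit (Theorem 4).

2. **A matching upper bound.** On any six points in $\mathbb R^4$ of comparable size and conditioning, a suitable initialisation of width four achieves a factor $O(1/\delta)$ (Theorem 5).

3. **Consequences for standard training.** The lower bound covers small resting states with arbitrary charge ratios, small random initialisation, and labels produced by a single unit (Section 4).

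## 2 THE RETENTION GAP AS A REACHABILITY PROBLEM

### 2.1 Weight cost and the affine fit

Write $\phi=(x,1)$ and $u_j=(w_j,b_j)$. The network and its *weight cost* are

$$h_\theta(x)=\sum_{j=1}^m a_j\langle u_j,\phi\rangle_++\langle\beta,\phi\rangle,\qquad \mathcal C(\theta)=\sum_{j=1}^m|a_j|\,\|w_j\|.$$

The representation norm $\mathcal R(f)$ is the least cost of a network computing $f$, and $\mathcal R_{\min}$ is the least cost of an interpolant. Gradient jumps on distinct hyperplanes cannot cancel. Hence $\mathcal R(h_\theta)=\mathcal C(\theta)$ unless two units of opposite sign share a hyperplane (Anonymous, 2027, Appendix B).

Let $\Phi$ have rows $\phi_l=(x_l,1)$, and let $H\in\mathbb R^n$ collect the outputs of the hidden layer on the data. Put $\mu=y-H-\Phi\beta$ and $L=\frac12\|\mu\|^2$. Dividing the loss by $n$ would only rescale the time $\tau$. A *trajectory* is a locally absolutely continuous curve on $[0,\infty)$ that satisfies, almost everywhere,

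$$\dot\beta=\Phi^\top\mu,\qquad \dot u_j=a_jG_j,\qquad \dot a_j=\langle u_j,G_j\rangle,\qquad G_j=\Phi^\top(\chi_j\circ\mu).\tag{1}$$

Here $\circ$ is the entrywise product. The coefficient $\chi_{jl}$ is $1$ if $\langle u_j,\phi_l\rangle>0$ (the unit is *active* at $x_l$), is $0$ if $\langle u_j,\phi_l\rangle<0$ (it is *inactive*), and is any number in $[0,1]$ otherwise. Every Clarke gradient flow is a trajectory. We do not assume uniqueness.

An absolutely continuous function has zero derivative almost everywhere on its zero set. The chain rule therefore holds for every choice of $\chi$, and gives $\dot L=-\|\dot\theta\|^2$. Each $\|u_j\|^2-a_j^2$ is conserved, and so is the *imbalance*

$$B=\sum_j\big(\|u_j\|^2-a_j^2\big)_+.$$

Balanced networks, for which $|a_j|=\|u_j\|$, have $B=0$. Networks with $\|\theta\|\le1$ have $B\le1$. We call $a_j^2$ the *charge* of a unit.

Let $\beta_\star$ be the affine least-squares fit, with residual $\mu_\star$ and loss $L_\star$.

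**Lemma 1** (No drift above the affine loss). *While $L\ge L_\star$, the quantity $\sum_ja_j^2+\|\beta-\beta_\star\|^2$ does not increase.*

*Proof.* Half its derivative is $\langle\mu,H+\Phi(\beta-\beta_\star)\rangle=\langle\mu,\mu_\star-\mu\rangle$. This is nonpositive when $\|\mu\|\ge\|\mu_\star\|$. □

### 2.2 Why a useful unit cannot remain passive

Let $n=d+2$, and let $s(X)$ be the least singular value among the square matrices obtained by deleting one row of $\Phi$. A unit *cuts* the data if it is active at one point and inactive at another. All other units are affine on the data, so only cutting units can improve on the affine fit.

For a cutting unit, $\chi_j\circ\mu$ has a zero entry. Consequently

$$\|\dot u_j\|\ge s(X)\,|a_j|\,\|\chi_j\circ\mu\|.\tag{2}$$

A cutting unit thus responds to all of the residual on its active points, and its response grows with its charge. This includes residual that an optimal interpolant would leave to the free affine part. Our construction makes that response expensive.

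## 3 A FAILURE THAT INITIALISATION CANNOT REPAIR

### 3.1 The construction and its optimal contacts

Throughout, $\kappa$ is a sufficiently large absolute constant and $0<\delta\le\kappa^{-5}$. Constants hidden by $O(\cdot)$, $\lesssim$ and $\gtrsim$ are absolute and do not depend on $\kappa$.

Write inputs as $(t,z)\in\mathbb R\times\mathbb R^3$, and put $(t_1,t_2,t_3)=(-1,0,1)$ and $\mathbf 1=(1,1,1)$. The dataset $X_\delta$ consists of three pairs:

$$x_i^-=\big(t_i,\,-\kappa\delta|t_i|\mathbf 1\big),\qquad x_i^+=x_i^-+(0,\delta e_i),\qquad i=1,2,3.$$

The kernel of $\Phi^\top$ is spanned by the vector $\lambda^0$ with entries

$$(\lambda^0)^+=\mathbf 1,\qquad (\lambda^0)^-=-\mathbf 1+\tfrac1{2\kappa}(1,-2,1).$$

Call $X$ *admissible* if each input is within $\delta^2$ of its counterpart in $X_\delta$. Let $\lambda$ be the orthogonal projection of $\lambda^0$ onto $\ker\Phi^\top$.

**Lemma 2** (Conditioning). *For admissible $X$, the least singular value of $\Phi$ is $\gtrsim\delta$, and $\lambda=\lambda^0+O(\delta)$. Every $\xi\in\mathbb R^6$ satisfies*

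$$\|\xi\|\lesssim\delta^{-1}\|\Phi^\top\xi\|+\min_l|\xi_l|.\tag{3}$$

*Moreover, $\delta\lesssim s(X)\lesssim\delta$.*

For any labels we can therefore write $\mu_\star=Y\lambda$. Negating $y$, $a$ and $\beta$ if necessary, we take $Y\ge0$. The basic example is $X=X_\delta$ with $y=\lambda^0$, where $Y=1$ and $\beta_\star=0$.

The *contacts* are the maximisers of $|g|$ subject to $\|w\|=1$, where $g(u)=\sum_l\lambda_l\langle u,\phi_l\rangle_+$ is the dual feature.

**Proposition 3** (Static geometry). *For admissible $X$, $\mathcal R_{\min}\le13\kappa Y$. For $X=X_\delta$,*

$$\mathcal R_{\min}=\frac{2\kappa\langle\lambda^0,y\rangle}{\sqrt{1+3\kappa^2\delta^2}},$$

*and there are exactly two projective contacts. Both have positive sign, zero bias, and $w\propto(1,-\kappa\delta,\pm\kappa\delta,\kappa\delta)$.*

Since their biases vanish, these contacts also maximise $g$ on the sphere $\|u\|=1$. They are therefore the fastest growing directions under the residual $\mu_\star$. Appendix A proves both statements.

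### 3.2 The gap is uniform over widths and initialisations

**Theorem 4** (Unavoidable gap). Assumptions. *Let $X$ be admissible and $Y\ge\frac12$. Consider any width and any trajectory with $B\le1$ and*

$$\sum_ja_j(0)^2+\|\beta(0)-\beta_\star\|^2\le\Big(\frac{Y}{200\,\delta}\Big)^2.\tag{4}$$

Conclusion. *Either $L\ge L_\star$ at all times, or the trajectory converges to an interpolant. In the second case,*

$$\mathcal C(\theta)\ \ge\ \frac{Y}{12\,\delta}\ \ge\ \frac{\mathcal R_{\min}}{156\,\kappa\delta}$$

*at every time with $L\le\frac45L_\star$, and in the limit.*

Since $\kappa$ is fixed, the factor diverges as $\delta\to0$. No condition is placed on the directions, signs or relative sizes of the units.

The proof, given in Appendix B, follows the three within-pair label differences. A hidden layer of low cost is almost constant on each pair, so a cheap interpolant must fit all three differences with its affine part. The offsets $\kappa\delta\mathbf 1$ then create a mismatch of order $\kappa Y$ between the middle pair and the outer pairs. Only the hidden layer can remove this mismatch, and to do so it must place a large charge on some pair. That charge fits the difference within its own pair much faster than the affine part can.

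It remains to show that the hidden layer never hands this work back. Let $p\in\mathbb R^3$ be, up to a small error, the within-pair label differences not yet explained by the affine part. Define

$$J=L-\tfrac14\|p\|^2.$$

The subtracted term is the loss that a hidden layer constant on each pair could not avoid. A value of $J$ that is negative and of order $Y^2$ therefore certifies a steep hidden layer. We show that $J\le-0.49Y^2$ when the loss first reaches $\frac45L_\star$, and that it never afterwards exceeds this level by more than $O(Y^2/\sqrt\kappa)$.

### 3.3 The order of the gap is optimal

**Theorem 5** (Matching upper bound). *Take six inputs in $\mathbb R^4$ with norms at most $\sqrt3$, diameter at least $1$ and $s(X)>0$, and labels with $\mu_\star\ne0$. There is a balanced initialisation of width four, with $\beta=\beta_\star$ and total charge $800\|\mu_\star\|/s(X)$, whose trajectory converges to an interpolant satisfying*

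$$\mathcal C(\theta)\le 5000\,\mathcal R_{\min}/s(X).$$

Appendix C gives the proof. For admissible inputs and $Y\ge\frac12$, this initialisation has charge $O(Y/\delta)$ and satisfies (4). The best factor attainable under the assumptions of Theorem 4 is therefore of order exactly $1/\delta$.

## 4 CONSEQUENCES FOR TRAINING RUNS

The four statements in this section are proved in Appendix D.

### 4.1 Every small resting state has a persistent gap

**Corollary 6** (All charge ratios). *Let $X=X_\delta$, $Y\ge\frac12$ and $\beta(0)=\beta_\star$. Place any number of balanced positive units on the contacts, in either orientation, with total charge in $(0,\kappa^{-2}]$. Every resulting trajectory converges to an interpolant $f$ with $\mathcal R(f)\ge\mathcal R_{\min}/(156\kappa\delta)$.*

The excess identity of Anonymous (2027, Lemma 1) expresses $\mathcal R(f)-\mathcal R_{\min}$ as the integral of dual slack against the canonical mass of $f$. In those terms, the mean slack is zero at the start and at least $1-156\kappa\delta$ at the end.

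### 4.2 Initialisation near the origin

**Corollary 7** (A ball of initialisations). *Let $X$ be admissible and $\|y-\lambda^0\|\le2/\kappa$, which allows $y_i^\pm=\pm1$.*

*(i) The conclusion of Theorem 4 holds at every width whenever $B\le1$ and $\|\theta(0)\|\le1/(400\delta)$.*

*(ii) Let $X=X_\delta$, $y=\lambda^0$, $\beta(0)=0$ and $|a_j(0)|=\|u_j(0)\|=\rho$, with independent uniform directions and signs. With probability at least $1-e^{-cm}$, for an absolute $c>0$, every trajectory converges to an interpolant for all sufficiently small $\rho$.*

For these labels, cheap interpolants have a steep affine part. The next statement shows that the gap does not depend on this feature.

**Corollary 8** (Vanishing initialisation). *For every admissible $X$ and all labels with $Y\ge\frac12$, there is $\rho_0>0$, independent of the width, such that the conclusion of Theorem 4 holds whenever $\|\theta(0)\|\le\rho_0$.*

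For example, label $X_\delta$ by the single unit $A\,t_+$ with $A\ge7\kappa$. Then $Y\ge A/(13\kappa)\ge\frac12$. This teacher has cost $A$, no bias and no affine part. Yet every interpolant reached from a sufficiently small initialisation costs at least $A/(156\kappa\delta)$. The gap thus remains unbounded if biases and the affine part are charged as well.

### 4.3 Excluding cancellation

**Corollary 9** (Representation norm). *Append two zero coordinates to every input. Suppose that the initial weights of the units on these coordinates are pairwise linearly independent, as happens almost surely for uniform directions or any law with a density. Then the lower bounds of Theorem 4 and Corollaries 7(i) and 8 hold with $\mathcal R(h_\theta)$ in place of $\mathcal C(\theta)$.*

## 5 IMPLICATIONS FOR NORM SELECTION ARGUMENTS

An argument for norm selection usually begins by finding favourable initial conditions, such as enough units to cover the optimal features and a scale small enough to isolate them. In our construction, no small initial condition is favourable. Increasing the width, restarting, or choosing directions with knowledge of the optimum leaves the lower bound unchanged. Any general approximation guarantee for this architecture from small initialisation must therefore depend on the data, and can be no better than linear in $1/s(X)$.

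The proof also gives a way to establish persistence without following departures and returns. It compares the actual loss with the loss that a cheap hidden layer could achieve at the current affine part. Units may change their activation patterns arbitrarily often without affecting this comparison.

## 6 RELATED WORK

**Static geometry.** The representation norm with a free affine part was developed by Savarese et al. (2019), Ongie et al. (2019) and Parhi & Nowak (2021). The separation of capture, retention and persistence, and the use of $d+2$ points to obtain a one-dimensional dual, come from Anonymous (2027), the closest earlier work. Skip connections are known to improve the landscape in some low-dimensional settings (Drabik et al., 2026; Zimmermann et al., 2026). Our result concerns which interpolant is selected when one is present.

**Training dynamics.** Early alignment was described by Maennel et al. (2018). On orthogonal inputs, vanishing initialisation selects the minimum norm at sufficient width (Boursier et al., 2022), and comes within a constant factor under mild overparameterisation (Town et al., 2026). We use the conservation law of Du et al. (2018) and the classical passage from gradient inequalities to convergence and path length (Łojasiewicz, 1963; Polyak, 1963). Theorem 5 is a lazy training argument in the manner of Chizat et al. (2019) and Oymak & Soltanolkotabi (2019).

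**Negative selection results.** A single ReLU neuron need not minimise the Euclidean norm (Vardi & Shamir, 2021). Chistikov et al. (2023) show that a network learning one neuron can select a rank-one interpolant that is not of minimum norm. Boursier & Flammarion (2025) show that early alignment can prevent interpolation. The nearest precedent for our method is Razin & Cohen (2020), where a conserved determinant sign forces norms to diverge in matrix factorisation, for initialisations of the appropriate sign. We know of no earlier unbounded gap for shallow ReLU regression that covers an entire ball around the origin at every width.

## 7 CONCLUSION

On six points, the retention gap can be arbitrarily large for every small initialisation that leads to interpolation, at every width. Over the larger class of initialisations in Theorem 4, the best attainable factor has the order of the inverse conditioning of the inputs. It remains open whether four or five points suffice, and whether a comparable obstruction exists without a trainable affine part.

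## A GEOMETRY OF THE DATASET

We take $\kappa$ large relative to the finitely many absolute constants that occur. Points are indexed by $l$ and pairs by $i$. For $\xi=(\xi^+,\xi^-)\in\mathbb R^6$, define the pair sums, pair differences and second difference by

$$\bar\xi=\xi^++\xi^-,\qquad \xi'=\xi^+-\xi^-,\qquad \Gamma(\xi)=\bar\xi_1-2\bar\xi_2+\bar\xi_3.$$

In particular, $L=\frac14\|\mu'\|^2+\frac14\|\bar\mu\|^2$.

**Proof of Lemma 2.** Put $\alpha=(\bar\xi_1+\bar\xi_3)/2$. For $X_\delta$, the vector $\Phi^\top\xi$ has $t$ component $\bar\xi_3-\bar\xi_1$, constant component $\sum_i\bar\xi_i$, and $z$ component $\delta(\xi^+-2\kappa\alpha\mathbf 1)$. Passing to an admissible $X$ changes $\Phi$ by $O(\delta^2)$. Thus

$$\bar\xi=\alpha(1,-2,1)+O\big(\|\Phi^\top\xi\|+\delta^2\|\xi\|\big),\tag{5}$$

$$\delta^{-1}(\Phi^\top\xi)_z=\xi^+-2\kappa\alpha\mathbf 1+O(\delta\|\xi\|).\tag{6}$$

For $X_\delta$ the terms involving $\|\xi\|$ are absent, so $\|\xi-2\kappa\alpha\lambda^0\|\lesssim\|\Phi^\top\xi\|/\delta$. The least of the five singular values is therefore $\gtrsim\delta$, and this survives a perturbation of size $O(\delta^2)$. For admissible $X$ we obtain

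$$\operatorname{dist}(\xi,\ker\Phi^\top)\lesssim\|\Phi^\top\xi\|/\delta.\tag{7}$$

Taking $\xi=\lambda^0$ gives $\lambda=\lambda^0+O(\delta)$. All entries of $\lambda$ have modulus in $[\frac12,2]$, so (7) implies (3). Applying (3) to vectors with a zero entry gives $s(X)\gtrsim\delta$. Two rows of $\Phi$ differ by $O(\delta)$, which gives $s(X)\lesssim\delta$. □

We also record that $\|\lambda\|^2=6+O(\kappa^{-2})$, so $L_\star=3Y^2(1+O(\kappa^{-2}))$.

**Outputs of one unit.** Let $H^j\in\mathbb R^6$ be the output of unit $j$, and let $c_j=|a_j|\|w_j\|$ be its cost. The unit is $c_j$-Lipschitz, and $\Gamma$, $\lambda$ and $\lambda^0$ annihilate constants. Also $\langle\lambda^0,\xi\rangle=\Gamma(\xi)/(4\kappa)+O(\|\xi'\|)$. Hence

$$\|(H^j)'\|\lesssim\delta c_j,\qquad|\Gamma(H^j)|\lesssim c_j,\qquad\langle\lambda,H^j\rangle=\frac{\Gamma(H^j)}{4\kappa}+O(\delta c_j)=O(c_j/\kappa).\tag{8}$$

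Call a unit *separating* if it is active on both points of one pair and inactive on both points of another. A nonseparating unit is of at least one of two kinds.

- It is active on no entire pair. Then all its preactivations are at most $2\delta\|w_j\|$, so $H^j=O(\delta c_j)$.
- It is inactive on no entire pair. Then all its preactivations are at least $-2\delta\|w_j\|$, so $H^j=a_j\Phi u_j+O(\delta c_j)$.

Direct substitution gives $\Gamma(\Phi u)=-4\kappa\delta\langle\mathbf 1,w_z\rangle+O(\delta\|w\|)$. Every nonseparating unit therefore satisfies

$$|\Gamma(H^j)|\lesssim\kappa\delta c_j,\qquad|\langle\lambda,H^j\rangle|\lesssim\delta c_j.\tag{9}$$

**Proof of Proposition 3.** A hidden layer can be completed to an interpolant by an affine function exactly when $\langle\lambda,H\rangle=\langle\lambda,y\rangle$. Thus

$$\mathcal R_{\min}=\frac{\langle\lambda,y\rangle}{\max_{\|w\|=1}|g|}.$$

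The unit $t_+$ has $g=1/(2\kappa)+O(\delta)$, and $\langle\lambda,y\rangle=Y\|\lambda\|^2$. This proves $\mathcal R_{\min}\le13\kappa Y$.

For $X_\delta$, write $w=(w_t,w_1,w_2,w_3)$. Then

$$g(u)=\frac{(|w_t|-|b|)_+}{2\kappa}+O(\delta\|w\|).\tag{10}$$

A maximiser of $|g|$ on $\|w\|=1$ therefore has $g>0$, $|w_t|=1-O(1/\kappa)$ and $b=O(1/\kappa)$. Since $g(-u)=g(u)$, we may take $w_t>0$. The unit is then active on pair 3 and inactive on pair 1, so

$$g(u)=\frac{w_t-|b|}{2\kappa}+\frac\delta2(-w_1-w_2+w_3)+(b+\delta w_2)_+-b_+\le\frac{w_t-|b|}{2\kappa}+\frac\delta2(-w_1+|w_2|+w_3).$$

Equality holds at $b=0$. By Cauchy–Schwarz the maximum is $\frac12\sqrt{\kappa^{-2}+3\delta^2}$, attained exactly at the stated contacts. □

## B PROOF OF THEOREM 4

Statements involving derivatives hold almost everywhere. Write

$$\omega=\|\dot\theta\|/\delta,\qquad\Delta=L_\star-L,\qquad\mu_{\min}=\min_l|\mu_l|.$$

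Then $\dot\Delta=\delta^2\omega^2$ and $\|\Phi^\top\mu\|^2+\sum_ja_j^2\|G_j\|^2\le\delta^2\omega^2$.

**Step 1: charge controls the residual.** Since $B\le1$, a set of units with total charge $N$ satisfies

$$\sum c_j\le\sum|a_j|\|u_j\|\le\sqrt{N(N+1)}\le N+1.\tag{11}$$

In particular, a set of cost at least $2$ has charge at least half its cost.

Let $N_{\rm cut}$ and $H^{\rm cut}$ be the total charge and output of the cutting units. Applying (3) to $\mu$, and summing the squares of (2) over cutting units, gives

$$\|\mu\|\lesssim\omega+\mu_{\min},\qquad\mu_{\min}\sqrt{N_{\rm cut}}\lesssim\omega.\tag{12}$$

The other units are affine on the data, so

$$\Delta=\langle\mu_\star,\mu_\star-\mu\rangle-\tfrac12\|\mu_\star-\mu\|^2\le Y\langle\lambda,H^{\rm cut}\rangle.\tag{13}$$

Call a point *loaded* if the units active at it have total cost at least $\kappa^3$. If unit $j$ is active at $x_l$, then (3) applied to $\chi_j\circ\mu$ gives $|\mu_l|\lesssim\|G_j\|/\delta+\mu_{\min}$. Squaring and averaging with weights $a_j^2$ yields

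$$|\mu_l|\lesssim\mu_{\min}+\kappa^{-3/2}\omega\qquad\text{at every loaded point.}\tag{14}$$

If $|H_i'|>Y/\kappa$, then by (8) the units active somewhere on pair $i$ have cost $\gtrsim Y/(\kappa\delta)\gtrsim\kappa^4$. One point of that pair is then loaded. Since $|\mu_i'|\le2|\mu_l|+|\bar\mu_i|$ for either point $l$ of the pair, every pair satisfies

$$|H_i'|\le Y/\kappa\qquad\text{or}\qquad|\mu_i'|\lesssim\mu_{\min}+\kappa^{-3/2}\omega+\|\bar\mu\|.\tag{15}$$

**Step 2: coordinates for the affine part.** Define

$$\sigma=\delta(\beta-\beta_\star)_z,\qquad\Sigma=\langle\mathbf 1,\sigma\rangle,\qquad p=2Y\mathbf 1-\sigma.$$

We have $H=Y\lambda-\mu-\Phi(\beta-\beta_\star)$ and $\lambda'=2\cdot\mathbf 1+O(1/\kappa)$. Whenever $L\le L_\star$ and $\delta\|\beta-\beta_\star\|\lesssim Y$, it follows that

$$\mu'+H'=p+O(Y/\kappa),\qquad\|H'\|\lesssim Y,\qquad\Gamma(H)=4\kappa\Sigma+O(Y).\tag{16}$$

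Assume from now on that $L<L_\star$ at some time. Put

$$\tau_0=\inf\{\tau:L<L_\star\},\qquad\tau_1=\inf\{\tau:L\le\tfrac45L_\star\}.$$

Lemma 1 and (4) give $\delta\|\beta(\tau_0)-\beta_\star\|\le Y/200$.

**Step 3: the affine part barely moves before $\tau_1$.** Consider a time in $(\tau_0,\tau_1)$ with $\delta\|\beta-\beta_\star\|\le Y/100$. We claim that, for a small absolute constant $c_0>0$,

$$\omega\ge\sqrt\kappa\,Y\qquad\text{or}\qquad\mu_{\min}\ge c_0Y.\tag{17}$$

Suppose both fail. Equation (6) with $\xi=\mu$ gives $|\alpha|\lesssim(Y+\omega)/\kappa$, and (5) then gives $\|\bar\mu\|\lesssim Y/\sqrt\kappa$. Choose $c_0$ small and then $\kappa$ large. The pair containing the smallest residual has $|\mu_i'|\le Y$, and so does any pair in the second case of (15). In the first case of (15), equation (16) gives $|\mu_i'|\le2.02Y$. Therefore

$$L\le\tfrac14\big(1+2\cdot2.02^2\big)Y^2+O(Y^2/\kappa)<2.3Y^2<\tfrac45L_\star.$$

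This contradicts $\tau<\tau_1$ and proves (17).

Next suppose that $\mu_{\min}\ge c_0Y$. By (12), $N_{\rm cut}\lesssim\omega^2/Y^2$. By (8), (11) and (13), $\Delta\lesssim Y(N_{\rm cut}+1)/\kappa$. If $N_{\rm cut}\ge1$, these bounds give $\omega^2\gtrsim\kappa Y\Delta$.

If $N_{\rm cut}<1$, then $\Delta\lesssim Y/\kappa$, and (11) gives $\|H^{\rm cut}\|\lesssim\sqrt{N_{\rm cut}}$. Moreover,

$$|\langle\mu,H^{\rm cut}\rangle|=\Big|\sum_{j\ \rm cutting}a_j\dot a_j\Big|\le\omega\sqrt{N_{\rm cut}}.$$

By (7), $\mu=\nu\lambda+O(\omega)$ for a scalar $\nu$, and hence $Y\lesssim|\nu|+\omega$. Now (13) gives

$$\Delta\lesssim(|\nu|+\omega)\,|\langle\lambda,H^{\rm cut}\rangle|\lesssim|\langle\mu,H^{\rm cut}\rangle|+\omega\|H^{\rm cut}\|\lesssim\omega\sqrt{N_{\rm cut}}\lesssim\omega^2/Y.$$

Combining the cases, for an absolute constant $C$,

$$\frac1\omega\lesssim\frac1{\sqrt\kappa\,Y}+\frac1{\sqrt{\kappa Y\Delta}}+\frac{\mathbb 1\{\Delta\le CY/\kappa\}}{\sqrt{Y\Delta}}.\tag{18}$$

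Since $\delta\|\dot\theta\|=\dot\Delta/\omega$ and $0<\Delta\le Y^2$, integration gives

$$\delta\int\|\dot\theta\|\,d\tau\lesssim\frac Y{\sqrt\kappa}+\sqrt{\frac Y\kappa}+\frac1{\sqrt\kappa}\lesssim\frac Y{\sqrt\kappa}.$$

The left side is thus less than $Y/200$ for large $\kappa$. By continuity, $\delta\|\beta-\beta_\star\|$ cannot reach $Y/100$ before $\tau_1$. Inequality (18) also bounds $\dot\Delta$ away from zero after any fixed time beyond $\tau_0$. Hence $\tau_1<\infty$ and

$$\delta\|\beta(\tau_1)-\beta_\star\|\le Y/100,\qquad\Sigma(\tau_1)<Y/10.\tag{19}$$

If $\tau_1=0$, this follows directly from (4).

**Step 4: convergence.** For $\tau\ge\tau_1$ we have $\Delta\ge Y^2/2$, so $\langle\lambda,H^{\rm cut}\rangle\ge Y/2$ by (13). By (8) and (11), $N_{\rm cut}\gtrsim\kappa$. Then (12) gives

$$\mu_{\min}\lesssim\kappa^{-1/2}\omega,\qquad\|\mu\|\lesssim\omega.\tag{20}$$

Thus $-\dot L\gtrsim\delta^2L$, and

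$$\delta\int_{\tau_1}^\infty\|\dot\theta\|\,d\tau=\int_{\tau_1}^\infty\delta^2\omega\,d\tau\lesssim\int_0^{L_\star}\frac{dL}{\sqrt L}\lesssim Y.\tag{21}$$

The trajectory has finite length and converges to an interpolant. By (19) and (21), the estimates (16) hold for all $\tau\ge\tau_1$.

**Step 5: affine progress forces small pair sums.** We claim that

$$\|\bar\mu\|\lesssim\kappa^{-3/2}\omega\qquad\text{whenever }\tau\ge\tau_1\text{ and }\Sigma\ge Y/10.\tag{22}$$

By (5) and (20), $\bar\mu=\alpha(1,-2,1)+O(\delta\omega)$. It therefore suffices to bound one entry $\bar\mu_i$.

Suppose first that the separating units have total charge at least $1$. Then one of them has $\|G_j\|\le\delta\omega$. For $\xi=\chi_j\circ\mu$, one entry of $\bar\xi$ is zero and another equals some $\bar\mu_i$. Equation (5) gives $|\bar\mu_i|\lesssim\delta\omega$, as required.

Otherwise the separating units have total cost at most $2$, and contribute $O(1/\kappa)$ to $\langle\lambda,H^{\rm cut}\rangle\ge Y/2$. By (9), the remaining cutting units have cost $\gtrsim Y/\delta$. Hence $N_{\rm cut}\gtrsim\kappa^5$, and (12) gives $\mu_{\min}\lesssim\kappa^{-5/2}\omega$. By (14), it now suffices to find a pair with both points loaded.

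Let $E$ be the set of units that are active on some entire pair. If $E$ has cost at least $Y/(\kappa\delta)$, then the units active on one particular pair carry a third of this cost. Both points of that pair are loaded.

If $E$ has cost less than $Y/(\kappa\delta)$, then (8), (9) and the bound on the separating units show that $E$ contributes $O(Y)$ to both $\Gamma(H)$ and $H'$. Let $F$ be the total output of the units outside $E$. By (16),

$$\Gamma(F)\ge\kappa Y/3,\qquad\|F'\|\lesssim Y.$$

Some pair therefore has $|\bar F_i|\ge\kappa Y/12$, and $|F_l|\ge Y$ at both of its points. Each unit outside $E$ has output $O(\delta c_j)$. At each of these two points, the active units must then have cost $\gtrsim Y/\delta$. Both points are loaded, which proves (22).

**Step 6: the almost monotone quantity.** Let $J=L-\frac14\|p\|^2$. We have $\|p\|^2\ge12Y^2-4Y\Sigma$, and $L\le2.41Y^2$ after $\tau_1$. Hence

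$$J\le-0.49Y^2\qquad\text{whenever }\tau\ge\tau_1\text{ and }\Sigma\le Y/10.\tag{23}$$

Now let $\tau\ge\tau_1$ and $\Sigma\ge Y/10$. Put $\gamma=(\Phi^\top\mu)_z/\delta$, so that $\|\gamma\|\le\omega$ and $\dot p=-\delta^2\gamma$. Then

$$\dot J=-\delta^2\omega^2+\tfrac12\delta^2\langle p,\gamma\rangle\le\delta^2\big\langle\gamma,\tfrac12p-\gamma\big\rangle.$$

Equations (6), (20) and (22) give $\gamma=\frac12\mu'+O(\kappa^{-1/2}\omega)$. With (16), this yields

$$\tfrac12p-\gamma=\tfrac12H'+O\big(\kappa^{-1/2}(\omega+Y)\big).$$

In either case of (15), equations (16), (20) and (22) give $|\mu_i'H_i'|\lesssim\kappa^{-1/2}Y\omega$. Therefore $|\langle\gamma,H'\rangle|\lesssim\kappa^{-1/2}Y\omega$, and

$$\dot J\le O(\kappa^{-1/2})\,\big(\delta^2\omega^2+Y\delta^2\omega\big).\tag{24}$$

Since $\int_{\tau_1}^\infty\delta^2\omega^2\,d\tau\le L_\star$, equation (21) shows that the right side has total integral $O(Y^2/\sqrt\kappa)$.

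Fix $\tau\ge\tau_1$. By (19), there is a last time in $[\tau_1,\tau]$ at which $\Sigma\le Y/10$. Apply (23) at that time and (24) afterwards. For large $\kappa$ we obtain $J(\tau)\le-Y^2/4$.

**Step 7: the cost.** Since $\|\mu'\|^2\le4L\le10Y^2$, the bound on $J$ gives $\|p\|^2\ge\|\mu'\|^2+Y^2$, and hence

$$\|p\|-\|\mu'\|\ge(\sqrt{11}-\sqrt{10})Y>0.154Y.$$

By (16), $\|H'\|\ge0.15Y$. The hidden layer is $\mathcal C(\theta)$-Lipschitz, so $\|H'\|\le\sqrt3(\delta+2\delta^2)\,\mathcal C(\theta)$. This proves $\mathcal C(\theta)\ge Y/(12\delta)$ for all $\tau\ge\tau_1$, and in the limit by continuity. Proposition 3 gives the comparison with $\mathcal R_{\min}$. □

## C PROOF OF THEOREM 5

Write $s=s(X)$. Project the inputs onto the direction of a diameter. Some gap between consecutive projections has length at least $1/5$. The hyperplane through its midpoint gives a unit vector $\hat u\in\mathbb R^5$ that cuts the data, with $|\langle\hat u,\phi_l\rangle|\ge1/20$ for all $l$.

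Take the four units $(a,u)=(\pm\rho,\pm\rho\hat u)$ with $\rho^2=200\|\mu_\star\|/s$, and put $\beta=\beta_\star$. Their outputs cancel, so $\mu(0)=\mu_\star$.

Within distance $\rho/80$ of this point, all activation patterns are unchanged and $|a_j|\ge\rho/2$. Exactly two units are active at each input. By (2), $\|\dot\theta\|\ge\rho s\|\mu\|/2$, so

$$-\frac{d}{d\tau}\|\mu\|\ge\frac{\rho s}2\|\dot\theta\|$$

while $\mu\neq0$. The path length is at most $2\|\mu_\star\|/(\rho s)=\rho/100$. The trajectory therefore stays in this neighbourhood and converges to an interpolant of cost at most $5\rho^2$.

The hidden layer of any interpolant has an output vector within $\sqrt{18}\,\mathcal C$ of a constant vector, by the Lipschitz bound. That output is at distance $\|\mu_\star\|$ from the column space of $\Phi$. Hence $\mathcal R_{\min}\ge\|\mu_\star\|/5$, and $5\rho^2\le5000\,\mathcal R_{\min}/s$. □

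## D PROOFS OF THE CONSEQUENCES

**Corollary 6.** Let $S$ be the total charge. Condition (4) holds, and

$$L_\star-L(0)=Y\langle\lambda,H\rangle-\tfrac12\|H\|^2\ge\frac{YS}{2\kappa}-O(S^2)>0.$$

Theorem 4 gives convergence and the cost bound. A balanced unit satisfies $|\dot a_j|\le|a_j|\|G_j\|$ and cannot change sign. No cancellation occurs, so $\mathcal R=\mathcal C$ in the limit. □

**Corollary 7(i).** Here $Y=1+O(1/\kappa)$ and $\|\Phi\beta_\star\|=\|y-\mu_\star\|=O(1/\kappa)$. Lemma 2 gives $\delta\|\beta_\star\|=O(1/\kappa)$, so (4) holds. □

**Corollary 7(ii).** By (10), a unit with positive sign and a direction satisfying $|w_t|-|b|\ge\frac12$ has $a_jg(u_j)>0$. This event has probability bounded below by an absolute constant. With probability at least $1-e^{-cm}$ it occurs for some unit, say unit 1.

Fix the directions, the signs and a horizon $T$. In this proof, implied constants may depend on them and on the data. Since $\beta_\star=0$, Grönwall's inequality shows that on $[0,T]$ each $|a_j|$ has order $\rho$ and $\mu=\mu_\star+O(\rho^2)$.

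Put $q_j=\langle\mu_\star,H^j\rangle$ and $G_j^\star=\Phi^\top(\chi_j\circ\mu_\star)$, so that $q_j=a_j\langle u_j,G_j^\star\rangle$. Using balance,

$$\dot q_j=\langle u_j,G_j^\star\rangle^2+a_j^2\|G_j^\star\|^2+O(\rho^4)\ge\frac{2q_j^2}{a_j^2}-O(\rho^4),\qquad\frac{d}{d\tau}a_j^2=2q_j+O(\rho^4).$$

Thus $q_j(T)\ge q_j(0)-O(\rho^4)$, and $q_j/a_j^2$ decreases by at most $O(\rho^2)$. Let $\eta=q_1(0)/\rho^2>0$. For small $\rho$ we obtain $q_1(T)\ge\frac\eta2e^{\eta T/2}\rho^2$.

Choose $T$, independently of $\rho$, so that $\frac\eta2e^{\eta T/2}\ge1+\sum_j|q_j(0)|/\rho^2$. Then

$$L_\star-L(T)=\sum_jq_j(T)-O(\rho^4)\ge\rho^2-O(\rho^4)>0.$$

Theorem 4 gives convergence to an interpolant. □

**Corollary 8.** Take $\rho_0\le1$, so that $B\le1$. Let $W=\sum_j(a_j^2+\|u_j\|^2)$. Then $\|H\|\lesssim W$ and $\|\mu\|\le\|y\|+O(1)$. Hence $\dot W=4\langle\mu,H\rangle\lesssim(1+\|y\|)W$, uniformly in the width. Also

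$$\frac d{d\tau}(\beta-\beta_\star)=-\Phi^\top\Phi(\beta-\beta_\star)-\Phi^\top H.$$

Choose $T$ with $\|e^{-T\Phi^\top\Phi}\|(1+\|\beta_\star\|)\le\frac12$. For sufficiently small $\rho_0$, the left side of (4), evaluated at time $T$, is at most $1$. On $[0,T]$ we have $\|\mu\|\ge\|\mu_\star\|-\|H\|$, and so $L>\frac45L_\star$. Apply Theorem 4 from time $T$. □

**Corollary 9.** The weights on the two new coordinates are constant in time. Deleting them leaves a trajectory for the original data and does not increase its norm, cost or imbalance. The minimum $\mathcal R_{\min}$ is unchanged, so the cost bounds still hold. The frozen weights are pairwise linearly independent, so no two units share a hyperplane at any time or in the limit. Hence $\mathcal R(h_\theta)=\mathcal C(\theta)$. □

## E SCOPE OF THE RESULTS

| Status | Claim |
|---|---|
| Proved for every trajectory | The dichotomy and cost bound under the assumptions of Theorem 4 and Corollaries 7(i) and 8; the representation norm bound from the resting states of Corollary 6. |
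| Proved for random initialisation | Interpolation for $(X_\delta,\lambda^0)$ at small scale, with probability at least $1-e^{-cm}$; almost sure absence of cancellation after adding two unused coordinates. |
| Not claimed | A numerical value of $\kappa$; a representation norm bound when units cancel exactly; results for unbounded imbalance or finite step sizes; persistence on the four-point dataset of Anonymous (2027). |
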